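# Sharp Bounds on the Variance Lost by $\ell_1$ and Difference-of-Convex Penalties in Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse principal component analysis, difference-of-convex (DC) penalties have been observed to explain more variance than the $\ell_1$ penalty with the same number of nonzero loadings. We determine how large this advantage can be, with no assumption on the data or the penalty parameter. On the sphere, for every symmetric penalty that is concave and nondecreasing in the absolute loadings, a global solution explains at least one third of the best variance available at its own sparsity. The constant is sharp, and $\ell_1$ is extremal: with $s$ nonzeros, its worst-case ratio is exactly $(\sqrt s+\sqrt{4s-3})/(\sqrt s+1)$. We also find the exact ratio for the largest-$k$-norm penalty and the leading term for capped-$\ell_1$. On the Stiefel manifold with $r$ columns, the worst-case ratio of $\ell_1$ is not monotone in $s$. It is $\Theta(s/r)$ up to $s=r(r+1)/2$, where it reaches its largest order $\Theta(r)$, and it is $\Theta(\sqrt r)$ for all $s\ge 2r^2$.

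**Key words.** sparse principal component analysis, difference-of-convex penalty, Stiefel manifold, explained variance, worst-case analysis

**MSC codes.** 62H25, 90C26, 90C46

## 1. Introduction

This paper concerns the quality of the solutions of the penalized sparse principal component analysis (SPCA) problem

$$\max_{X\in\mathcal S^{n,r}}\ \{F(X):=V(X)-\gamma R(X)\},\qquad V(X):=\operatorname{tr}(X^\top\Sigma X).\tag{1.1}$$

Here $\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$ is the Stiefel manifold, $\Sigma=A^\top A\neq0$ comes from a data matrix $A$, and $\gamma>0$. The penalty is of the following type.

**Assumption 1.1.** $R(X)=\pi(|X|)$, where $|X|$ is the entrywise absolute value and $\pi$ is continuous, concave, nondecreasing and permutation invariant on the nonnegative orthant.

Problem (1.1) is a surrogate for the cardinality-constrained problem

$$\varphi(s):=\max\{V(Z)\mid Z\in\mathcal S^{n,r},\ \|Z\|_0\le s\},\qquad s\ge r,\tag{1.2}$$

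where $\|Z\|_0$ counts nonzero entries. We ask: *if a solution $X$ of (1.1) uses $s$ nonzeros, how large can $\varphi(s)/V(X)$ be?*

### 1.1. Motivating examples

The question comes from a comparison of three models by Jiang, Xu, Cai, and Liu [10].

**Example 1.2.** The standard choice is $R=\|\cdot\|_1$, the entrywise $\ell_1$-norm [3, 11]. It shrinks the loadings that it retains, and therefore gives up some variance.

**Example 1.3.** Two DC alternatives are the capped-$\ell_1$ penalty [15] and the $\ell_1$-$\ell_{[k]}$ penalty [9]:

$$\Phi_\upsilon(X)=\sum_{i,j}\min\{\upsilon|X_{ij}|,1\},\qquad T_k(X)=\|X\|_1-|||X|||_k .$$

Here $\upsilon\ge1$, $k\ge r$, and $|||X|||_k$ is the sum of the $k$ largest absolute entries. Both satisfy Assumption 1.1. In the experiments of [10], with $r=20$ and about 80% zeros, capped-$\ell_1$ reaches a scaled variance of $0.7563$ on random data, against $0.6167$ for $\ell_1$. On image data the values are $0.9622$ and $0.9416$. The ratio $\varphi(s)/V(X)$ measures the largest gain of this kind that any model could achieve.

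### 1.2. Related works

*Exact penalties.* Equivalence between DC and $\ell_0$ models in Euclidean space is studied in [9, 13]. It was established on the sphere in [10], and on a manifold arising in $K$-means clustering in [16]. These theorems require the parameters to exceed a data-dependent threshold. They give no guarantee below that threshold, and none for $\ell_1$.

*Worst-case bounds for SPCA.* The closest results are due to Dey, Mazumder, Molinaro, and Wang [6] and Dey, Mazumder, and Wang [7]. For $r=1$, they show that replacing $\|x\|_0\le s$ by $\|x\|_1\le\sqrt s$ raises the optimal value by at most a constant factor, which is below $4$ in [7]. Row-sparse analogues appear in [8], semidefinite relaxations are analyzed in [5], and hardness of approximation is treated in [2]. The relaxation bounds compare optimal values and do not involve the number of nonzeros in the relaxed solution. An $\ell_1$ solution does satisfy $V(x)\ge\varphi(\lfloor\|x\|_1^2\rfloor)$, but $\|x\|_1^2$ may be close to $1$ while $\|x\|_0$ is large. Variance is commonly plotted against cardinality, for instance in [12, 14]. We know of no earlier worst-case analysis of that comparison for (1.1).

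*Optimality conditions and support size.* Bounding a support through first-order conditions is standard for the Lasso [1], and second-order conditions are used for nonconvex penalties in [4]. Our upper bounds build on both ideas.

### 1.3. Our contributions

Table 1 summarizes the results.

(i) *A universal constant on the sphere.* Under Assumption 1.1, every global solution with $r=1$ satisfies $V(x)\ge\varphi(\|x\|_0)/3$.

(ii) *Sharp ratios for the three models.* For $r=1$, we compute the worst case exactly for $\ell_1$ and $T_k$, and to leading order for $\Phi_\upsilon$. In particular, the constant $3$ cannot be lowered.

(iii) *Tight orders on the Stiefel manifold.* For $\ell_1$, the worst case over all sparsity levels is $\Theta(r)$, and it falls to $\Theta(\sqrt r)$ for $s\ge2r^2$. The peak is caused by nonzeros that serve only to keep the columns orthogonal.

**Table 1.** Worst-case value of $\varphi(s)/V(X)$; see Definition 2.1.

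| Penalty | Regime | Ratio | Theorem |
|---|---|---|---|
| any | $r=1$ | at most $3$ | 3.2 |
| $\ell_1$ | $r=1$ | $\dfrac{\sqrt s+\sqrt{4s-3}}{\sqrt s+1}$ | 3.4 |
| $T_k$ | $r=1$, $\cos^2\theta=k/s$ | $\min\limits_{0\le t\le\theta}\dfrac{1+2\sin t}{\cos^2(\theta-t)}$ | 3.5 |
| $\Phi_\upsilon$ | $r=1$, $s/\upsilon^2\to0$ | $1+(4+o(1))(s-1)/\upsilon^2$ | 3.6 |
| $\ell_1$ | $r\le s\le r(r+1)/2$ | $\Theta(s/r)$ | 4.3, 5.3 |
| $\ell_1$ | $s\ge2r^2$ | $\Theta(\sqrt r)$ | 4.3, 5.3 |

Section 2 fixes notation and Section 3 treats the sphere. Sections 4 and 5 give the upper and lower bounds on the Stiefel manifold. Section 6 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for a coordinate vector, $\mathbf 1_S$ for the indicator vector of $S$, and $t_+=\max\{t,0\}$. We apply $V$ to any vector or matrix with $n$ rows. Since $\Sigma\succeq0$,

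$$\langle Y,\Sigma X\rangle^2\le V(X)V(Y).\tag{2.1}$$

A *solution* always means a global maximizer of (1.1). Solutions may skip sparsity levels as $\gamma$ varies, so we compare a solution with competitors that are at least as sparse.

**Definition 2.1.** For $R\in\{\ell_1,T_k,\Phi_\upsilon\}$ and $s\ge r$, let $\rho_R(r,s)$ be the supremum of $\varphi(s)/V(X)$ over all $n$, $\Sigma$, $\gamma$ and all solutions $X$ with $\|X\|_0\ge s$.

Each of these penalties is minimized by matrices whose columns are coordinate vectors. Hence $V(X)\ge\max_i\Sigma_{ii}>0$, and the ratio is well defined.

The next lemma is the first-order condition of [17, Theorems 4.1 and 5.1], written out for the Stiefel manifold.

**Lemma 2.2.** *Let $X$ be a solution with $R=\ell_1$. Then there is $G\in\partial\|X\|_1$ such that $X^\top G$ is symmetric and $(I-XX^\top)(2\Sigma X-\gamma G)=0$.*

## 3. Variance ratios over the sphere

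In this section $r=1$. Conjugating $\Sigma$ by a diagonal sign matrix does not change $\varphi$, so in upper bounds we may assume $x\ge0$.

### 3.1. A bound for all concave penalties

We first show that the slope of the penalty at a local maximizer is controlled by the variance of that maximizer.

**Lemma 3.1.** *Let $x\ge0$ be a local maximizer of (1.1) with support $S$, where $|S|\ge2$. Let $g\ge0$ be a supergradient at $x$ of the restriction of $\gamma\pi$ to vectors supported on $S$. Put $v=V(x)$ and $\alpha=\langle g,x\rangle$. Then every unit vector $w\perp x$ supported on $S$ satisfies*

$$2w^\top\Sigma x=\langle g,w\rangle,\qquad 2V(w)\le2v-\alpha.\tag{3.1}$$

*Consequently,*

$$\|g\|^2\le4v^2-2\alpha v+\alpha^2\le4v^2.\tag{3.2}$$

*Proof.* Such a $g$ exists because $x$ is interior to $\mathbb R^S_+$ and $\pi$ is concave and nondecreasing. Let $y(t)=x\cos t+w\sin t$. For small $|t|$,

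$$F(y(t))\ge V(y(t))-\gamma R(x)-\langle g,y(t)-x\rangle,$$

with equality at $t=0$. The right side therefore has a local maximum at $0$. Its first two derivatives there are $2w^\top\Sigma x-\langle g,w\rangle$ and $2V(w)-2v+\alpha$. This gives (3.1), and also $0\le\alpha\le2v$.

By (2.1) and (3.1), $\langle g,w\rangle^2\le4vV(w)\le4v^2-2\alpha v$. The maximum of the left side over $w$ is $\|g\|^2-\alpha^2$, which proves (3.2). ∎

**Theorem 3.2.** *Suppose that $r=1$ and Assumption 1.1 holds. Then every solution $x$ satisfies $\varphi(\|x\|_0)\le3V(x)$.*

*Proof.* If $\|x\|_0=1$, then $V(x)=\varphi(1)$, since all coordinate vectors have the same penalty. Otherwise, let $z$ attain $\varphi(\|x\|_0)$, and let $\tilde z$ be a rearrangement of $|z|$ supported on $S$. Symmetry, concavity and (3.2) give

$$\gamma R(z)-\gamma R(x)\le\langle g,\tilde z-x\rangle\le\|g\|\le2V(x).$$

The claim now follows from $F(z)\le F(x)$. ∎

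### 3.2. Worst-case ratios of the three models

All three lower bounds come from the following construction. Set $\lambda=1$ for $R\in\{\ell_1,T_k\}$ and $\lambda=\upsilon$ for $R=\Phi_\upsilon$.

**Lemma 3.3.** *Let $\vartheta>0$, and let $a\in\mathbb R^s$ satisfy $a_i\ge\gamma\lambda/2$ for all $i$. On the unit sphere of $\mathbb R^s$, define*

$$F_1(y)=\langle a,y\rangle^2-\gamma R(y),\qquad F_2(y)=\tfrac{\vartheta}{s}\langle\mathbf 1,y\rangle^2-\gamma R(y).$$

*Suppose that every maximizer $y$ of $F_1$ minimizes $R$ and has $\langle a,y\rangle^2=1$, and that $\max F_2<\max F_1$. Then $\rho_R(1,s)\ge\vartheta$, even if only solutions with exactly $s$ nonzeros are admitted.*

*Proof.* Take $\Sigma=\operatorname{Diag}(aa^\top,\frac\vartheta s\mathbf 1\mathbf 1^\top)$, so that $\varphi(s)\ge\vartheta$. Use a parameter $\gamma'$ slightly smaller than $\gamma$. For unit vectors $y',y''$ and $p^2+q^2=1$, each of the three penalties satisfies

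$$R((py',qy''))\ge p^2R(y')+q^2R(y'').$$

The strict inequality between the two block maxima persists for $\gamma'$ near $\gamma$. Hence every solution $x$ is supported in the first block. By compactness, $V(x)\to1$ as $\gamma'\uparrow\gamma$.

Comparison with a maximizer of $F_1$, which minimizes $R$, gives $V(x)\ge1$. We may thus assume $\langle a,x\rangle\ge1$. If $x_i=0$ for some $i\le s$, then moving to $x\cos t+e_i\sin t$ gains at least $(2a_i-\gamma'\lambda)t-O(t^2)$. This is positive for small $t>0$. Therefore $\|x\|_0=s$. ∎

When checking the hypotheses of Lemma 3.3, it suffices to consider $y\ge0$.

**Theorem 3.4.** *For every $s\ge1$,*

$$\rho_{\ell_1}(1,s)=\frac{\sqrt s+\sqrt{4s-3}}{\sqrt s+1}.$$

*In particular, the constant $3$ in Theorem 3.2 is optimal.*

*Proof.* The case $s=1$ is immediate, so let $s\ge2$. Let $x$ be a solution with $\|x\|_0\ge s$, and put $v=V(x)$ and $\ell=\|x\|_1\ge1$. Optimality gives $\varphi(s)\le v+\gamma(\sqrt s-\ell)$, so we may assume $\ell<\sqrt s$. With $g=\gamma\mathbf 1_S$, inequality (3.2) implies $\gamma^2(s-\ell^2)+2\gamma\ell v\le4v^2$. Thus $\gamma(s-\ell^2)\le v(\sqrt{4s-3\ell^2}-\ell)$, and

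$$\frac{\varphi(s)}v\le\frac{\sqrt s+\sqrt{4s-3\ell^2}}{\sqrt s+\ell}.\tag{3.3}$$

The right side decreases in $\ell$, which proves the upper bound.

For the lower bound, take $\gamma=4/(1+\sqrt{4s-3})$, so that $\gamma^2(s-1)=4-2\gamma$. Let $a=(1,\gamma/2,\dots,\gamma/2)$. For a unit vector $y\ge0$, put $c=y_1$ and $l=\sum_{i\ge2}y_i$. Then $1-c^2\le l^2\le(s-1)(1-c^2)$, and

$$F_1(y)-(1-\gamma)=-(1-c^2)+\frac{\gamma^2l^2}4+\gamma(1-c)(1-l)\le\gamma(1-c)\Big(\frac{1-c}2-l\Big).$$

Since $l\ge1-c$, this is negative unless $y=e_1$.

Now let $0<\vartheta<1+\gamma(\sqrt s-1)$. The last expression equals the claimed ratio and is at most $s$. The value $F_2(y)$ is a convex function of $\|y\|_1\in[1,\sqrt s]$. Its endpoint values $\vartheta/s-\gamma$ and $\vartheta-\gamma\sqrt s$ are both below $1-\gamma$. Lemma 3.3 applies. ∎

We turn to the DC models. For $T_k$, every solution has $V(x)\ge\varphi(k)$, so only $s>k$ is of interest.

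**Theorem 3.5.** *Let $s>k\ge1$ and $\theta=\arccos\sqrt{k/s}$. Then*

$$\rho_{T_k}(1,s)=\min_{0\le t\le\theta}\frac{1+2\sin t}{\cos^2(\theta-t)}.\tag{3.4}$$

*For $s\le2k$, this value equals $s/k$.*

*Proof.* Let $x$ be a solution with $\|x\|_0\ge s$ and $v=V(x)$. In Lemma 3.1, take $g$ to be $\gamma$ times the indicator of the $\|x\|_0-k$ smallest nonzero entries. This gives $\gamma\sqrt{s-k}\le2v$.

Let $z$ attain $\varphi(s)$. If $\|z\|_0\le k$, then $\varphi(s)\le v$. Otherwise write $z=z_1\cos\theta'+z_2\sin\theta'$, where the unit vectors $z_1,z_2$ carry the $k$ largest entries and the remaining entries, respectively. Then $0<\theta'\le\theta$.

Given $t\in[0,\theta]$, put $t'=\min\{t,\theta'\}$ and $y=z_1\cos t'+z_2\sin t'$. The vector $z$ is a leading eigenvector of the principal submatrix of $\Sigma$ on its support. Hence

$$V(y)\ge\varphi(s)\langle y,z\rangle^2\ge\varphi(s)\cos^2(\theta-t).$$

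Also $\gamma T_k(y)\le\gamma\sqrt{s-k}\,\sin t\le2v\sin t$. The upper bound follows from $F(y)\le F(x)\le v$.

For the lower bound, take $\gamma=2/\sqrt{\max\{k,s-k\}}$. Let $a$ have $k$ entries $1/\sqrt k$, followed by $s-k$ entries $\gamma/2$. By rearrangement, it suffices to consider unit vectors $y\ge0$ with nonincreasing entries. Let $c$ be the norm of the first $k$ entries, and put $\omega=\gamma T_k(y)/2\le\sqrt{1-c^2}$. Then

$$F_1(y)\le(c+\omega)^2-2\omega\le1-2\omega(1-c).$$

The value $1$ is attained, and only when $\omega=0$. So $F_1$ satisfies the hypothesis of Lemma 3.3.

If $s\le2k$, then $aa^\top=\mathbf 1\mathbf 1^\top/k$. Every $\vartheta\in(0,s/k)$ then gives $F_2\le(\vartheta k/s)F_1<1$. Thus $\rho_{T_k}(1,s)\ge s/k$, which is the value of the fraction in (3.4) at $t=0$.

If $s>2k$, then $T_k(y)\le(s-k)/\sqrt s$ shows that $\omega=\sin t$ for some $t\in[0,\theta]$. Moreover,

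$$\langle\mathbf 1,y\rangle/\sqrt s\le c\cos\theta+\omega\sin\theta\le\cos(\theta-t).$$

Hence $F_2(y)\le\vartheta\cos^2(\theta-t)-2\sin t<1$ whenever $\vartheta$ is below the right side of (3.4). Lemma 3.3 completes the proof. ∎

**Theorem 3.6.** *Let $s\ge2$ and $u=s/\upsilon^2\le1/16$. Then*

$$1+(1-4u)\frac{4(s-1)}{\upsilon^2}\ \le\ \rho_{\Phi_\upsilon}(1,s)\ \le\ 1+\frac1{(1-u)^2}\,\frac{4(s-1)}{\upsilon^2}.$$

*The upper bound holds for all $u<1$.*

*Proof.* Let $x\ge0$ be a solution with $\|x\|_0\ge s$ and $v=V(x)$. Then

$$\varphi(s)\le v+\gamma(s-\Phi_\upsilon(x))\le v+\gamma(s-1).$$

We may assume $\Phi_\upsilon(x)<s$, so that $0<x_j<1/\upsilon$ for some $j$. In Lemma 3.1, take $g_i=\gamma\upsilon$ if $0<x_i<1/\upsilon$ and $g_i=0$ otherwise. Then $\alpha\le\gamma s$. For $w=(e_j-x_jx)/\sqrt{1-x_j^2}$ and $b=w^\top\Sigma x$, equation (3.1) gives $2b\ge\gamma\upsilon(1-u)$.

Let $y=(vx+bw)/\sqrt{v^2+b^2}$. By (2.1), $V(y)\ge v+b^2/v$. Since $x_j^2<1/2$, we have $|y_i|\le x_i$ for $i\ne j$, and so $\Phi_\upsilon(y)\le\Phi_\upsilon(x)+1$. Optimality forces $b^2\le\gamma v$. Therefore $\gamma\upsilon^2(1-u)^2\le4v$, which proves the upper bound.

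For the lower bound, take $\gamma=4(1-4u)/\upsilon^2$, $\tau=\gamma\upsilon/2$ and $a=(1,\tau,\dots,\tau)$. Then $\tau^2=\gamma(1-4u)$ and $\tau^2s<4u$. For a unit vector $y\ge0$,

$$\langle a,y\rangle^2\le1+\sum_{i\ge2}\big(2\tau y_i-(1-\tau^2s)y_i^2\big).$$

Each summand with $y_i>0$ is below $\gamma\upsilon y_i$. It is also at most $\tau^2/(1-\tau^2s)<\gamma$. Thus $F_1(y)<1-\gamma$ if $y_1\ge1/\upsilon$ and $y\ne e_1$. If $y_1<1/\upsilon$, then $F_1(y)\le9u<1-\gamma$.

Next let $1\le\vartheta<1+\gamma(s-1)$, and suppose that exactly $j$ entries of $y$ are below $1/\upsilon$. Then $\|y-\mathbf 1/\sqrt s\|^2\ge j(1-\sqrt u)^2/s\ge2\gamma j$. It follows that

$$\langle\mathbf 1,y\rangle^2/s\le\langle\mathbf 1,y\rangle/\sqrt s\le1-\gamma j.$$

Hence $F_2(y)\le\vartheta-\gamma j-\gamma(s-j)<1-\gamma$, and Lemma 3.3 applies. ∎

We record three consequences. First, capped-$\ell_1$ is nearly optimal once $\upsilon\gg\sqrt s$, whatever $n$, $\Sigma$ and $\gamma$ are. The exactness theorem of [10] gives a stronger conclusion, but needs $\upsilon\ge L_f^0/\gamma+\sqrt n$, where $L_f^0$ is a Lipschitz constant of the objective. Second, (3.3) shows that $\ell_1$ loses little when $\|x\|_1^2$ is close to $\|x\|_0$. Third, the arguments give some information about local maximizers. The proof of Theorem 3.2 yields $\varphi(\|x\|_0)\le3V(x)+\max F-F(x)$. Moreover, refitting $x$ on its support, as proposed in [14], at most doubles its variance. Indeed, the refitted vector lies in a plane spanned by $x$ and some $w$ as in (3.1), and $V(x)+V(w)\le2V(x)$.

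## 4. Upper bounds over the Stiefel manifold

From now on $R=\ell_1$. We start with the bounds that follow by direct comparison.

**Lemma 4.1.** *For every solution $X$ and every $s\ge r$,*

$$F(X)\ge-\gamma r,\qquad\varphi(s)\le\frac srV(X),\qquad\varphi(s)\le V(X)+\gamma\sqrt{rs}.$$

*Proof.* Let $D$ be the sum of the $r$ largest diagonal entries of $\Sigma$. Comparison with coordinate columns gives $F(X)\ge D-\gamma r$. Since $\|X\|_1\ge r$, we also have $V(X)\ge D$.

A feasible $Z$ in (1.2) has at most $s$ nonzero rows. Its variance is at most the trace of $\Sigma$ on those rows, and hence at most $sD/r$. The last claim follows from $\|Z\|_1\le\sqrt{rs}$ and $F(Z)\le F(X)$. ∎

It remains to bound $\gamma$. Lemma 3.1 does not carry over, because the orthogonality multipliers can absorb much of the subgradient. Their symmetry limits how much.

**Lemma 4.2.** *If $X$ is a solution with $s=\|X\|_0>r^2$, then*

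$$\gamma\sqrt s\le13\,(1-r/\sqrt s)^{-2}\,V(X).$$

*Proof.* Put $v=V(X)$ and $\bar v=v+\gamma r$. By Lemma 4.1, $\gamma\|X\|_1\le\bar v$. Take $G$ from Lemma 2.2, let $H=X^\top G$, and write $x_j$ for the columns of $X$. We have $|H_{ij}|\le\|x_i\|_1$, so symmetry gives $H_{ij}^2\le\|x_i\|_1\|x_j\|_1$. Hence $\|H\|\le\|X\|_1$.

Let $U=\operatorname{sign}(X)$ and $U_\perp=(I-XX^\top)U$. Lemma 2.2 and (2.1) give

$$\gamma s=\gamma\langle U,G\rangle=\gamma\langle X^\top U,H\rangle+2\langle U_\perp,\Sigma X\rangle\le\bar v\sqrt s+2\sqrt{vV(U_\perp)}.\tag{4.1}$$

A unit vector $p$ with $X^\top p=0$ can replace any column of $X$. Averaging the resulting $r$ inequalities gives

$$V(p)-\gamma\|p\|_1\le F(X)/r\le F(X)+\gamma r=\bar v-\gamma\|X\|_1.$$

By scaling, every $p$ with $X^\top p=0$ satisfies

$$V(p)\le\gamma\|p\|_1\|p\|+(\bar v-\gamma\|X\|_1)\|p\|^2.$$

Let $s_j=\|x_j\|_0$. Column $j$ of $U_\perp$ has norm at most $\sqrt{s_j}$ and $\ell_1$-norm at most $s_j+\sqrt{s_j}\|X\|_1$. Its variance is therefore at most $s_j(\gamma\sqrt{s_j}+\bar v)$. With $\xi=\gamma\sqrt s$, we obtain $V(U_\perp)\le s(\xi+\bar v)$.

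Substituting this in (4.1) and using $\bar v=v+\xi r/\sqrt s$ yields

$$(1-r/\sqrt s)\,\xi\le v+2\sqrt{v(v+2\xi)}.$$

If $\xi<4v$, there is nothing to prove. Otherwise the right side is at most $\frac72\sqrt{v\xi}$, and the claim follows. ∎

Applying Lemma 4.2 at $\|X\|_0\ge s$ and combining it with Lemma 4.1 gives the upper bounds.

**Theorem 4.3.** *For all $s\ge r$, we have $\rho_{\ell_1}(r,s)\le s/r$. For $s>r^2$, we also have*

$$\rho_{\ell_1}(r,s)\le1+13\,(1-r/\sqrt s)^{-2}\sqrt r.$$

*In particular, $\rho_{\ell_1}(r,s)\le\max\{4r,\,1+52\sqrt r\}$ for every $s\ge r$.*

## 5. Matching lower bounds

We now construct instances with $\gamma=1$ whose solutions have at least $r(r+1)/2$ nonzeros but variance as small as $O(\sqrt r)$. Section 5.1 defines a base instance and identifies a global solution. Section 5.2 perturbs it so that all columns share a row. Orthogonality then forces a nonzero for each pair of columns, much as in a Helmert matrix.

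### 5.1. The instance and its global solution

Let $r\ge2$, $m=r-1$ and $\gamma=1$. Absolute constants $K\ge1$ and $\eta\in(0,1/K]$ will be fixed in Lemma 5.1. Take integers $L,q$ with

$$L\ge\sqrt r/\eta,\qquad1\le q\le L^2.\tag{5.1}$$

Partition the rows into $\{0\}$, $P=\{1,\dots,m\}$, a set $W$ of size $2L^2$, and sets $B_1,\dots,B_r$ of size $q$. Index the columns by $0,\dots,m$. Define

$$w=\frac{\mathbf 1_W}{\sqrt2L},\quad x=\frac{e_0+w}{\sqrt2},\quad p=\frac{e_0-w}{\sqrt2},\quad\kappa=\frac{1+\sqrt2}2,\quad\delta=\frac\eta{\sqrt q},\quad\Delta=\delta+\frac KL,$$

and, for $0\le\varepsilon\le\sqrt2-\kappa$,

$$\begin{aligned}\Sigma_\varepsilon={}&21L\,xx^\top-\frac L4pp^\top+L\,ww^\top+\frac1{\sqrt2}e_0e_0^\top+(\kappa+\varepsilon)(p\mathbf 1_P^\top+\mathbf 1_Pp^\top)\\&+\frac{16}L\mathbf 1_P\mathbf 1_P^\top+\Delta\operatorname{Diag}(\mathbf 1_P)+\delta\sum_{l=1}^r\mathbf 1_{B_l}\mathbf 1_{B_l}^\top.\end{aligned}\tag{5.2}$$

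We have $w=(x-p)/\sqrt2$ and $(a-b)^2\ge\frac34b^2-3a^2$ for real $a,b$. So the sum of the first three terms dominates $\frac L8pp^\top$. Since $(\kappa+\varepsilon)^2\le\frac L8\cdot\frac{16}L$, it follows that $\Sigma_\varepsilon\succeq0$.

Write $V_\varepsilon,F_\varepsilon$ for the corresponding functions, and put $\bar X=[x,e_1,\dots,e_m]$. For every $\varepsilon$,

$$V_\varepsilon(\bar X)=\frac{43L}2+\frac1{2\sqrt2}+m\Big(\frac{16}L+\Delta\Big),\qquad\|\bar X\|_1=L+\frac1{\sqrt2}+m.\tag{5.3}$$

For $Y=[y_0,\dots,y_m]\in\mathcal S^{n,r}$, set

$$u=Y^\top x,\quad z=Y^\top p,\quad\mu=Y^\top e_0,\quad\omega=Y^\top w,\quad\sigma=Y^\top\mathbf 1_P,\quad\beta=1-\|u\|^2.$$

A prime on these vectors deletes coordinate $0$. Call $Y$ *normalized* if $\omega_0\ge|\omega_j|$ for all $j$. This can always be arranged by a signed column permutation. With $\psi(t)=|t|-t^2$, define the nonnegative quantities

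$$T=\beta+\|z\|^2+\|\omega'\|^2,\qquad M=\sum_{i\ne0}\sum_{j\ge1}\psi(Y_{ij}),\qquad N=\sum_{i\notin P}\sum_{j\ge1}Y_{ij}^2.$$

**Lemma 5.1.** *There are absolute constants $K$ and $\eta\le2^{-10}$ such that, under (5.1), every normalized $Y\in\mathcal S^{n,r}$ satisfies*

$$F_0(Y)\le F_0(\bar X)-\frac{LT}{32}-\frac M8-\frac NL.$$

*Proof.* In this proof, constants in $O(\cdot)$ are absolute and independent of $K$ and $\eta$. Note that $\Delta\le2$ and $1\le\sqrt r\le\eta L$.

*Step 1: preliminary estimates.* Let $d=\|y_0-x\|$. Since $u=\sqrt2\omega+z$, we have $1-u_0^2=\beta+\|u'\|^2=O(T)$ and $u_0\ge-\|z\|$. If $u_0\ge0$, then $d^2=2(1-u_0)=O(T)$. If $u_0<0$, then $u_0^2\le T$, so $1=O(T)$, and again $d^2=O(T)$. Together with $\mu=\omega+\sqrt2z$, this gives

$$d^2+\|\mu'\|^2=O(T).\tag{5.4}$$

For $j\ge1$, put $n_j=\sum_{i\in W}Y_{ij}^2\le1$ and $\psi_j=\sum_{i\in W}\psi(Y_{ij})$. Then $\sqrt2L|\omega_j|\le n_j+\psi_j$. Hence

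$$\sqrt2L\omega_j^2\le|\omega_j|(1+\psi_j),\qquad\|\omega'\|_1\le\frac{N+M}L,\qquad L\|\omega'\|^2\le\frac NL+2M.\tag{5.5}$$

We will also use the implication

$$\|b\|_1\le M\ \text{ and }\ \|b\|\le\sqrt r\quad\Longrightarrow\quad\|b\|\le\sqrt{\eta LM}.\tag{5.6}$$

Let $h$ be the $\ell_1$-norm of $y_0$ outside $\{0\}\cup W$. Then

$$\|Y\|_1\ge\mu_0+\sqrt2L\omega_0+h+m+\|\mu'\|_1-\|\mu'\|^2+M.$$

Using (5.3) and $\|\sigma\|^2\le m$, we obtain $F_0(Y)-F_0(\bar X)\le E_1+E_2+E_3+E_4$, where

$$\begin{aligned}E_1&=-21L\beta-\tfrac L4\|z\|^2+L\big(\|\omega\|-\tfrac1{\sqrt2}\big)^2+\sqrt2L(\|\omega\|-\omega_0)-M,\\E_2&=2\kappa\langle z,\sigma\rangle-\|\mu'\|_1-h,\\E_3&=\tfrac1{\sqrt2}\big(\mu_0-\tfrac1{\sqrt2}\big)^2+\big(1+\tfrac1{\sqrt2}\big)\|\mu'\|^2,\\E_4&=\Delta\Big(\sum_{i\in P}\sum_{j\ge0}Y_{ij}^2-m\Big)+\delta\sum_l\|Y^\top\mathbf 1_{B_l}\|^2.\end{aligned}$$

*Step 2: the term $E_1$.* Since $x\perp p$, we have $|\langle u,z\rangle|=|x^\top(I-YY^\top)p|\le\sqrt\beta$. Also,

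$$2\|\omega\|^2=\|u-z\|^2=1+\|z\|^2-\beta-2\langle u,z\rangle.$$

As $\|z\|\le1$, it follows that

$$\big|\sqrt2\|\omega\|-1\big|\le\sqrt{1+\|z\|^2}-1+3\sqrt\beta\le(\sqrt2-1)\|z\|+3\sqrt\beta.$$

The inequality $(a+b)^2\le\frac43a^2+4b^2$ now gives $L(\|\omega\|-1/\sqrt2)^2\le\frac L8\|z\|^2+18L\beta$.

If $\|\omega\|\le1/4$, then $u=(\mu+\omega)/\sqrt2$ gives $\beta\ge7/32$. In this case $\sqrt2L(\|\omega\|-\omega_0)\le2L\beta$. If $\|\omega\|>1/4$, then $\|\omega\|+\omega_0\ge\max\{1/4,2|\omega_j|\}$, and (5.5) gives

$$\sqrt2L(\|\omega\|-\omega_0)=\sum_{j\ge1}\frac{\sqrt2L\omega_j^2}{\|\omega\|+\omega_0}\le4\|\omega'\|_1+\frac M2.$$

In both cases, using (5.5) once more,

$$E_1\le-\frac L8(\beta+\|z\|^2)-\frac M2+4\|\omega'\|_1\le-\frac{LT}8-\frac M4+O\Big(\frac NL+\eta M\Big).$$

*Step 3: the term $E_2$.* The vector with entries $(|\sigma_j|-1)_+$, $j\ge1$, satisfies the hypotheses of (5.6). Also $|\sigma_0|\le\sqrt r\,d$ and $z=(\mu-\omega)/\sqrt2$. Therefore

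$$2\kappa\langle z,\sigma\rangle\le\big(1+\tfrac1{\sqrt2}\big)(\|\mu'\|_1+\|\omega'\|_1)+O\big(\eta LT+\sqrt{\eta LTM}\big).\tag{5.7}$$

To bound $\|\mu'\|_1$, let $f=\sum_{j\ge1}\operatorname{sign}(\mu_j)y_j$. Then $f\perp y_0$, $f_0=\|\mu'\|_1$ and $\|f\|\le\sqrt r$. Put $\bar n_i=\sum_{j\ge1}Y_{ij}^2\le1$. The vector with entries $(|f_i|-\bar n_i)_+$, $i\ne0$, also satisfies the hypotheses of (5.6). Hence

$$\frac{\|\mu'\|_1-\|\omega'\|_1}{\sqrt2}\le\langle x,f\rangle=\langle x-y_0,f\rangle\le d\|\mu'\|_1+\sum_{i\ne0}|x_i-Y_{i0}|\,\bar n_i+d\sqrt{\eta LM}.$$

In the sum, the rows in $W$ contribute at most $d\sqrt N$, and the other rows contribute at most $h$. By (5.4), $d\|\mu'\|_1=O(\sqrt r\,T)=O(\eta LT)$. Substituting in (5.7) cancels $h$ and gives

$$E_2\le O\Big(\sqrt\eta\,(LT+M)+\frac NL+\sqrt{TN}\Big).$$

*Step 4: the terms $E_3$ and $E_4$.* By (5.4), $E_3=O(T)=O(\eta LT)$.

Fix $j\ge1$ and a block $B_l$. Write $b=\sum_{i\in B_l}|Y_{ij}|=b_1+b_2$, where $b_1$ is the sum of the squares and $b_2$ is the sum of the values of $\psi$. Since $b_1\le1$ and $b\le\sqrt q$, we have $b^2=bb_1+bb_2\le b_1+2\sqrt q\,b_2$. Column $0$ contributes at most $qd^2$ over all blocks. Thus

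$$E_4\le\Delta(d^2-N)+\delta\big(N+2\sqrt qM+qd^2\big)\le-\frac{KN}L+O\big(\eta(LT+M)\big).$$

*Step 5: choice of constants.* Adding the estimates, we find an absolute $C_0\ge1$ such that

$$F_0(Y)-F_0(\bar X)\le-\frac{LT}8-\frac M4-\frac{KN}L+C_0\Big(\sqrt\eta\,(LT+M)+\frac NL+\sqrt{TN}\Big).$$

We have $C_0\sqrt{TN}\le LT/16+4C_0^2N/L$. The lemma follows with $K=4C_0^2+C_0+2$ and $\eta=\min\{1/K,(32C_0)^{-2}\}$. ∎

### 5.2. Forced nonzeros and the resulting ratio

**Lemma 5.2.** *Fix $r,L,q$ satisfying (5.1). For all sufficiently small $\varepsilon>0$, every solution $Y$ for $\Sigma_\varepsilon$ satisfies*

$$\|Y\|_0\ge2L^2+\frac{r(r+1)}2,\qquad V_\varepsilon(Y)=V_0(\bar X)+O(\varepsilon).$$

*Here and in the proof, constants in $O(\cdot)$ may depend on $r,L,q$.*

*Proof.* *Step 1: an exact expansion.* Let $G$ have the columns

$$g_0=e_0+\mathbf 1_W-\mathbf 1_P,\qquad g_j=e_0-(1+\sqrt2)w+2e_j-\mathbf 1_P\quad(j\ge1).$$

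Then $G\in\partial\|\bar X\|_1$. Direct substitution in (5.2) gives

$$2\Sigma_0\bar X-G=2\bar X\Lambda,\qquad\Lambda=\begin{pmatrix}21L&\frac12\mathbf 1^\top\\\frac12\mathbf 1&(\Delta-1)I_m+\big(\frac{16}L+\frac12\big)\mathbf 1\mathbf 1^\top\end{pmatrix}.$$

Define $Q(E)=\operatorname{tr}(E\Lambda E^\top)-V_0(E)$ and $J(Y)=\|Y\|_1-\langle G,Y\rangle\ge0$. For $Y\in\mathcal S^{n,r}$ and $E=Y-\bar X$, we have $\bar X^\top E+E^\top\bar X=-E^\top E$. Therefore

$$F_\varepsilon(Y)-F_\varepsilon(\bar X)=2\varepsilon\langle z,\sigma\rangle-Q(Y-\bar X)-J(Y).\tag{5.8}$$

For $t\in\mathbb R^m$ and a vector $\nu\perp x$ supported on $\{0\}\cup W$, put

$$D(t,\nu)=\Big[\nu-\tfrac1{\sqrt2}\sum_jt_je_j,\ t_1e_0,\ \dots,\ t_me_0\Big].$$

The matrix $\bar X^\top D(t,\nu)$ is skew-symmetric. Suppose that $Y\in\mathcal S^{n,r}$ has the form

$$Y=\bar X+D(t,\nu)+O(\varepsilon^2),\qquad t,\nu=O(\varepsilon).\tag{5.9}$$

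Then $2\varepsilon\langle z,\sigma\rangle=\sqrt2\,\varepsilon\sum_jt_j+O(\varepsilon^3)$, and so

$$F_\varepsilon(Y)-F_\varepsilon(\bar X)=\sqrt2\,\varepsilon\sum_jt_j-Q(D(t,\nu))-J(Y)+O(\varepsilon^3).\tag{5.10}$$

Let $\bar t$ be the mean of the entries of $t$. The quadratic form $Q(D(t,\nu))$ is invariant under permutations of $t$. It thus has no cross term between $t-\bar t\mathbf 1$ and $(\bar t,\nu)$. If $\sum_jt_j=0$, then

$$Q(D(t,0))=\Big(\frac{21L}2+\Delta-1\Big)\|t\|^2-\Big(\frac\Delta2+\frac{21L}2-\frac L8+\frac1{\sqrt2}\Big)\|t\|^2\ge\|t\|^2.$$

Consequently,

$$Q(D(t,\nu))\ge Q(D(\bar t\mathbf 1,\nu))+\|t-\bar t\mathbf 1\|^2.\tag{5.11}$$

*Step 2: solutions have the form (5.9).* Let $Y$ be a normalized solution. We have $F_0(\bar X)\le F_\varepsilon(Y)\le F_0(Y)+2\varepsilon\sqrt{rT}$. Lemma 5.1 therefore gives $T+M+N=O(\varepsilon^2)$. By (5.4), $y_0=x+O(\varepsilon)$.

The bound on $M$ places each $Y_{ij}$ with $i\ne0$ and $j\ge1$ within $O(\varepsilon^2)$ of $\{0,\pm1\}$. By the bound on $N$ and orthonormality, each of these columns has exactly one entry near $\pm1$, and these entries lie in distinct rows of $P$. After a signed permutation of columns $1,\dots,m$,

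$$y_j=e_j+t_je_0+O(\varepsilon^2),\qquad t_j:=Y_{0j}=O(\varepsilon).$$

Thus $Y=\bar X+O(\varepsilon)$, which proves the claim about the variance.

Now (5.8) gives $J(Y)=O(\varepsilon^2)$. Since $G$ vanishes on the blocks $B_l$, the entries of $y_0$ there are $O(\varepsilon^2)$. Orthonormality gives $Y_{j0}=-t_j/\sqrt2+O(\varepsilon^2)$ and $\langle y_0-x,x\rangle=O(\varepsilon^2)$. This proves (5.9).

*Step 3: comparison matrices.* Let $\nu=O(\varepsilon)$, and let $\tau$ lie between two positive constant multiples of $\varepsilon$. Put $D=D(\tau\mathbf 1,\nu)$. Let $\Gamma$ be the lower triangular matrix with $\Gamma+\Gamma^\top=D^\top D$, and set $\hat Y=\bar X+D-\bar X\Gamma$. Then $\hat Y^\top\hat Y=I+O(\varepsilon^3)$.

Column $0$ of $\hat Y$ is positive on $\{0\}\cup W$ and negative on $P$. Column $j\ge1$ equals $\tau$ in row $0$, equals $1-\tau^2/2$ in row $j$, and equals $-\tau^2$ in rows $j+1,\dots,m$. All other entries vanish. These signs agree with $G$, so $J(\hat Y)=0$. The polar factor $Y(\tau,\nu)$ of $\hat Y$ is therefore feasible, has the form (5.9) with $t=\tau\mathbf 1$, and satisfies $J(Y(\tau,\nu))=O(\varepsilon^3)$.

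*Step 4: every $t_j$ has order $\varepsilon$.* For a small constant $c_0>0$, (5.10) gives $F_\varepsilon(Y(c_0\varepsilon,0))-F_\varepsilon(\bar X)\ge c_0\varepsilon^2$. The solution $Y$ gains at least as much. Since $F_0(Y)\le F_0(\bar X)$,

$$c_0\varepsilon^2\le2\varepsilon\langle z,\sigma\rangle=\sqrt2\,\varepsilon m\bar t+O(\varepsilon^3).$$

Hence $\bar t\ge c_1\varepsilon$ for some $c_1>0$. We may thus compare $Y$ with $Y(\bar t,\nu)$. By (5.10) and (5.11), $\|t-\bar t\mathbf 1\|^2=O(\varepsilon^3)$. It follows that $t_j\ge c_1\varepsilon/2$ for every $j$.

*Step 5: counting.* For $1\le i<j\le m$,

$$0=\langle y_i,y_j\rangle=t_it_j+Y_{ii}Y_{ij}+Y_{ji}Y_{jj}+O(\varepsilon^4).$$

So at least one of $Y_{ij}$ and $Y_{ji}$ is nonzero. The $2m$ entries $Y_{0j},Y_{jj}$ are also nonzero, as are the $2L^2+1$ entries of $y_0$ on $\{0\}\cup W$. The total is $2L^2+r(r+1)/2$. ∎

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for all $r\ge2$,*

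$$\rho_{\ell_1}(r,s)\ge\begin{cases}c\,s/r,&r\le s\le r(r+1)/2,\\c\sqrt r,&s>r(r+1)/2.\end{cases}$$

*Consequently, $\rho_{\ell_1}(r,s)=\Theta(s/r)$ for $r\le s\le r(r+1)/2$, $\rho_{\ell_1}(r,s)=\Theta(\sqrt r)$ for $s\ge2r^2$, and $\sup_s\rho_{\ell_1}(r,s)=\Theta(r)$.*

*Proof.* Take $q=\lfloor s/r\rfloor\ge s/(2r)$. The columns $\mathbf 1_{B_l}/\sqrt q$ are feasible in (1.2), so $\varphi(s)\ge\eta r\sqrt q$. For small $\varepsilon$, Lemma 5.2 and (5.3) show that every solution has variance $O(L+r/\sqrt q)$, with an absolute constant.

If $s\le r(r+1)/2$, choose $L=\lceil\sqrt r/\eta\rceil$. Solutions have at least $s$ nonzeros and, since $q\le r$, variance $O(r/\sqrt q)$. The ratio is $\Omega(q)$.

If $s>r(r+1)/2$, choose $L=\lceil\sqrt s/\eta\rceil$. Solutions have at least $2L^2\ge s$ nonzeros and variance $O(\sqrt s)$. The ratio is $\Omega(r\sqrt{q/s})=\Omega(\sqrt r)$.

Both choices satisfy (5.1). The final statements follow from Theorem 4.3. ∎

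**Remark 5.4.** Since $\varphi$ is nondecreasing, the loss of order $r$ also occurs when a solution $X$ is compared with $\varphi(\|X\|_0)$. The order $\sqrt r$ holds for $s\ge(1+\zeta)r^2$ with any fixed $\zeta>0$. We have not located the drop from order $r$ to order $\sqrt r$ within the remaining range $r(r+1)/2<s<(1+\zeta)r^2$.

## 6. Conclusions

We have quantified how much an exact sparsity model can gain over a penalized one at equal sparsity. With one component, the gain is at most a factor of $3$ for every penalty satisfying Assumption 1.1. The $\ell_1$ penalty approaches this factor, while the two DC penalties improve on it by explicit amounts that do not depend on the data. With $r$ components, the largest gain over $\ell_1$ has order $r$, and it has order $\sqrt r$ once $s\ge2r^2$.

These ratios concern global solutions and exact counts of nonzeros, and the extremal instances contain many small loadings. Two questions remain open: the range in Remark 5.4, and the ratios of the DC penalties for $r\ge2$ at finite parameters.
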